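# ORDER $n^{1/3+o(1)}$ HESSIAN EVALUATIONS ARE NECESSARY AND SUFFICIENT TO SAMPLE STRONGLY QUASI-SELF-CONCORDANT POSTERIORS FROM THE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension exponent of Hessian-based sampling for a class of log-concave posteriors with Gaussian priors. The class is defined by one bound, with constant $M$, on the third derivative relative to the Hessian. It requires neither product structure nor an upper bound on the Hessian. It contains Bayesian logistic regression and log-Gaussian Cox processes, with $M$ equal to the largest prior standard deviation of a linear predictor. For every $\kappa>0$ we construct a stochastic Newton algorithm that starts at the posterior mode and returns a sample with total variation error $\varepsilon$. In dimension $n$ it uses $\mathcal O_\kappa\big((1+M)^5(n/\varepsilon^2)^{1/3+\kappa}\big)$ expected evaluations of the log density, its gradient and its Hessian. This count includes the burn-in and does not depend on the condition number. Conversely, for each fixed $M>0$, every algorithm that starts from the mode and has error at most $1/2$ needs $\Omega(n^{1/3}/\log^2n)$ evaluations on some member of the class.

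**Key words.** Stochastic Newton; Hessian; Oracle complexity; Transient phase; Langevin diffusion; Quasi-self-concordance.

**AMS subject classifications.** 65C05, 65C40, 60J22, 68Q25, 90C25

## 1. Introduction.

Many methods for sampling a density $\pi\propto e^{-f}$ on $\mathbb R^n$ discretize a Langevin diffusion. The Metropolis-adjusted Langevin algorithm explores a smooth i.i.d. target in $\mathcal O(n^{1/3})$ steps at stationarity [24], but it slows down when the target has widely different scales. Newton's method removes the same difficulty in optimization. This has led to proposals of the form

$$y=x-\frac{\sigma^2}{2}H(x)^{-1}\nabla f(x)+\sigma\,\mathcal N\big(0,H(x)^{-1}\big),\qquad H=\nabla^2f, \tag{1.1}$$

and to several variants [14, 20].

Bui-Thanh and Ghattas [4] studied (1.1) with the Hessian frozen in the acceptance ratio. For product targets at stationarity, under an assumption on one Taylor coefficient, they obtained the scaling $\sigma^2\sim n^{-1/3}$ whatever the component variances. For the transient phase they recommended $\sigma^2\sim n^{-1/2}$, and they observed that starting near the mode is especially difficult. They left open the extension to Bayesian posteriors with the actual posterior gradient and Hessian. Their frozen ratio is not the Hastings ratio, because the reverse move is proposed with $H(y)$, so we do not use their chain. We take up the question behind it: *how many Hessians does one sample from a non-product posterior cost, burn-in included, when nothing is assumed about its conditioning?*

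Use coordinates in which the Gaussian prior has identity covariance. If the likelihood is log-concave, then $H\succeq I$. Write $\|w\|_x=|H(x)^{1/2}w|$. We call $f\in C^3(\mathbb R^n)$ *strongly quasi-self-concordant* if

$$H(x)\succeq I,\qquad \big\|H(x)^{-1/2}\,DH(x)[w]\big\|_F\le M\|w\|_x\qquad\text{for all }x,w. \tag{1.2}$$

The second inequality is a Frobenius-norm form of Bach's condition [1], in the spirit of strong self-concordance [17]. It holds if $H\succeq I$ is $M$-Lipschitz in the Frobenius norm. It also holds for the logistic regression and Cox process examples of [4], with a constant that does not change when the likelihood is raised to any positive power.

We prove that, for fixed $M>0$ and fixed total variation error $\varepsilon\le1/2$, the worst-case cost of sampling under (1.2), given the mode, is $n^{1/3+o(1)}$ evaluations of $(f,\nabla f,H)$. The upper bound is Theorem 4.5 and the lower bound is Theorem 4.6.

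The sublinear bounds in $n$ that we know of depend on a condition number $\varkappa=\sup\|H\|$. The exponent $1/3$ appears with polynomial factors of $\varkappa$ in [25] and in the bound $\widetilde{\mathcal O}(\varkappa^{2/3}n^{1/3})$ of [7]. The latter paper also reaches $n^{1/5}$ for Frobenius-Lipschitz Hessians, again with terms polynomial in $\varkappa$. For $\varkappa=2$, $n^{o(1)}$ gradients suffice [23]. However, $\varkappa$ grows with the amount of data in logistic regression [6], and it is infinite for the Cox process.

The Newton–Langevin diffusion converges at a rate independent of $\varkappa$ [10]. The bounds we know for its discretizations under self-concordance-type conditions are at least linear in $n$ [7, 19, 26].

As for lower bounds, those of [9] use Gaussian targets, which one Hessian reveals. The bound of [29] for well-conditioned targets is subpolynomial in $n$, and [12] treats parallel rounds. To our knowledge, neither of our two bounds was known.

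The algorithm rests on a simple idea. We generate the gradient of $f$ along a stationary Langevin path, rather than the path itself, and we recover each position by solving a convex problem. The first iterate is a form of randomize-then-optimize [2], and Picard iteration corrects it. The metric is learned from independent pilot runs and then frozen. A convex problem at distance $R$ costs about $R^{2/3}$ Newton steps [5, 13], while interpolation over a time gap $s$ predicts the path within $s^{3/2}\sqrt n$. Every time scale therefore costs $s^{-1}(s^{3/2}\sqrt n)^{2/3}=n^{1/3}$ evaluations.

Section 2 describes the algorithm. Section 3 proves that the frozen metric and the Picard map are stable, even though the Hessian varies greatly between the mode and the typical set. Section 4 proves the two complexity bounds. Section 5 verifies (1.2) for the examples, and Section 6 lists what remains open.

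## 2. A pilot-frozen stochastic Newton algorithm (fSN).

Let $\mathcal F_n(M)$ be the set of functions that satisfy (1.2) and have their minimizer at the origin. An *evaluation* returns $f$, $\nabla f$ and $H$ at one point. We count only evaluations. Matrix operations, convex quadratic programs and Gaussian draws are taken to be exact.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and put

$$S=H^{1/2},\qquad \Psi=(\nabla f)^{-1},\qquad \Sigma=S\circ\Psi .$$

Thus $\Psi(g)$ minimizes $f-\langle g,\cdot\rangle$, and $\Psi$ is $1$-Lipschitz.

For a symmetric positive definite matrix $B$, let $U(q)=f(B^{-1}q)$. The kinetic Langevin diffusion

$$dQ=V\,dt,\qquad dV=-2V\,dt-\nabla U(Q)\,dt+2\,dW \tag{2.1}$$

is stationary when $X=B^{-1}Q\sim\pi$ and $V\sim\mathcal N(0,I)$ are independent. Put $\eta=\nabla U(Q)$ and $Z=Q-\eta$. Then $X=\Psi(B\eta)$ and $\ddot Q+2\dot Q+Q=Z+2\dot W$. The stationary solution of the last equation with $Z=0$ is

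$$\zeta(t)=2\int_{-\infty}^t(t-s)e^{-(t-s)}\,dW(s),$$

a $C^1$ Gaussian process with covariance $(1+|t|)e^{-|t|}I$. This suggests the fixed-point equation

$$\eta(t)=\zeta(t)+\int_0^\infty se^{-s}\big(Z(t-s)-Z(t)\big)\,ds .$$

Fix $\delta\in(0,1/20)$ and a large number $\nu\ge n$. Set

$$\mu=\nu^{-\delta},\qquad T=\lceil\log^2\nu\rceil,\qquad J=\lceil1/\delta\rceil+2,\qquad \beta=\mu^{3/2}\sqrt{n/\nu}.$$

Let $h$ be the largest power of $1/2$ not exceeding $\nu^{-1/3-\delta}$, so that $h^{3/2}\sqrt n\le\beta$. Let $\omega_i\ge0$, $0\le i\le T/h$, be the integrals over $[0,T]$ of $se^{-s}$ against the hat functions of the grid $h\mathbb Z$. Their sum is at most one.

**Until Section 4.3 we assume $M\le\mu^2$.**

Start from $\eta^0=X^0=Z^0=0$ and $B_0=S(0)$. Given matrices $B_1,B_2,\dots$, define

$$\eta^{j}(t)=\zeta(t)+\sum_i\omega_i\big(Z^{j-1}(t-ih)-Z^{j-1}(t)\big),\qquad X^j=\Psi(B_j\eta^j),\qquad Z^j=B_jX^j-\eta^j. \tag{2.2}$$

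For fixed matrices these processes are stationary. Hence $\mathbb E\eta^j(t)=0$ exactly. Note also that $\eta^j$ involves only $B_0,\dots,B_{j-1}$.

---

**Algorithm 1** Pilot-frozen stochastic Newton

Set $\lambda=\mu$.

**for** $j=1,\dots,J$ **do**

1. Set $B=B_{j-1}$.
2. Repeat $J$ times:
   - Draw a copy $\eta$ of $\eta^j(0)$ with fresh noise.
   - Replace $B$ by its Frobenius projection onto $\{A=A^T:\|A-\Sigma(B\eta)\|\le2\lambda\}$.
   - Replace $\lambda$ by $6\lambda$.
3. Set $B_j=B$.

**end for**

Draw $X^J(0)$ with fresh noise. Solve (2.3) on $[0,1]$ from $q(0)=B_JX^J(0)$ and an independent $v(0)\sim\mathcal N(0,I)$. Return $B_J^{-1}q(1)$.

---

The last stage uses $U(q)=f(B_J^{-1}q)$ and a new Brownian motion $W'$:

$$dq=v\,dt,\qquad dv=-2v\,dt-\mathcal E_t(q)\,dt+2\,dW'. \tag{2.3}$$

Here $\mathcal E_t(q)$ is the linear extrapolation of $\nabla U(q(\cdot))$ from the two latest grid times. For $t<h$ it equals $\nabla U(q(0))$. Each step of (2.3) needs one gradient and one Gaussian draw.

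## 3. Regularity of the Hessian and stability of the frozen metric.

We first record some deterministic consequences of (1.2). Part ii) implies the modified self-concordance used in [19, 28].

LEMMA 3.1. *Let $f\in\mathcal F_n(M)$ with $M\le1$.*

*i) $H(x)\preceq e^{|x-y|}H(y)$ for all $x,y$, and $f$ is self-concordant.*

*ii) $\|DS(x)[w]\|_F\le M\|w\|_x$. Hence $\|D\Sigma(g)[u]\|_F\le M|\Sigma(g)^{-1}u|\le M|u|$.*

*iii) $\big\|\sum_k(DS[S^{-1}e_k])^2\big\|^{1/2}\le CM\log 2n$.*

*iv) Let $F=f-\langle g,\cdot\rangle$ and $x_*=\Psi(g)$. If $F(x)-F(x_*)\le P$ and $P\ge1$, then $\|x-x_*\|_{x_*}+\|S(x)-S(x_*)\|_F\le CP$.*

*v) If $x=\Psi(S(0)u)$, then $|S(0)x|+\|S(x)-S(0)\|_F\le C(1+|u|)^4$.*

*Proof.* For i), we have $|D^3f[u,w,w]|=|\langle Sw,S^{-1}DH[w]u\rangle|\le M|u|\,\|w\|_x^2$. Integrating along a segment gives the first claim. The second follows from $|w|\le\|w\|_x$.

For ii), work in an eigenbasis of $S(x)$, with eigenvalues $s_i$. Then $DS[w]_{ij}=DH[w]_{ij}/(s_i+s_j)$, and $s_i+s_j\ge s_i$.

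For iii), consider the matrix $\mathcal T$ with rows $(k,i)$, columns $j$ and entries $D^3f[e_i,e_j,e_k]/(s_js_k)$. It satisfies $|\mathcal Tv|=\|S^{-1}DH[S^{-1}v]\|_F\le M|v|$. The quantity in iii) is the norm of the matrix obtained by multiplying these entries by

$$\frac{s_j}{s_i+s_j}=\int_0^\infty 1_{\{s_j>ts_i\}}\frac{dt}{(1+t)^2}.$$

Order the $s_j$ increasingly. For fixed $t$, each row keeps a final segment of the columns. Split these segments into dyadic intervals, at most one of each length per row. Each length contributes a block-diagonal part of $\mathcal T$, of norm at most $M$. This is the usual triangular truncation bound [16].

For iv), let $\phi(t)=F(x_*+t(x-x_*))$ and $r=|x-x_*|\le\sqrt{2P}$. By i), for all $t\in[0,1]$,

$$P\ge\int_0^1(1-s)\phi''(s)\,ds\ge c\,\phi''(t)/(1+r)^2 .$$

Thus $\sqrt{\phi''}\le CP$. Now take $t=0$ for the first term, and integrate ii) for the second.

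For v), use the same notation with $g=0$. We have $|S(0)x|^2/(1+r)\le\phi'(1)=\langle S(0)x,u\rangle$. Therefore $r^2\le\phi'(1)\le(1+r)|u|^2$. It follows that $f(x)-f(0)\le\phi'(1)\le C(1+|u|)^4$, and iv) applies. □

The next lemma computes $\Psi$. The exponent $2/3$ is due to [5], and the outer iteration is the contracting proximal scheme used in [13]. We include a proof because we need the logarithms to be free of $\sup\|H\|$.

LEMMA 3.2. *Let $M\le1$, and let $F$ and $x_*$ be as in Lemma 3.1 iv). Given $x_0$ and $P\ge2$ with $F(x_0)-F(x_*)\le P$, one can find $x$ with $\|x-x_*\|_{x_*}\le e^{-P}$ using at most $C(1+|x_0-x_*|)^{2/3}\log^3P$ evaluations.*

*Proof.* We may assume that $F(x_*)=0$ and that $P$ is large. We use two standard facts about self-concordant functions [22, Chapter 5]. A sufficiently small constant optimality gap implies a Newton decrement at most $1/4$. From such a point, $\mathcal O(\log P)$ Newton steps give accuracy $e^{-P}$.

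For $1/P\le\gamma\le1/2$, put $A_k=(1-\gamma)^{-k}/P$, $z_0=x_0$, and

$$y_k=(1-\gamma)x_k+\gamma z_k,\qquad x_{k+1}=\arg\min F_k,\qquad z_{k+1}=z_k+\frac{x_{k+1}-y_k}{\gamma},$$

where $F_k=F+|\cdot-y_k|^2/(2\gamma^2A_{k+1})$. Let $\rho_k=|x_{k+1}-y_k|$. The point $z_{k+1}$ minimizes the $1$-strongly convex function $A_{k+1}F((1-\gamma)x_k+\gamma z)+|z-z_k|^2/2$. Comparing with $z=x_*$ and summing gives

$$A_kF(x_k)+\frac12|z_k-x_*|^2+\sum_{i<k}\frac{\rho_i^2}{2\gamma^2}\le1+\frac12|x_0-x_*|^2\le1+P. \tag{3.1}$$

Thus $F(x_k)\le2P^2(1-\gamma)^k$, and $C\gamma^{-1}\log P$ outer steps suffice.

We have $y_k=x_k+(1-\gamma)(x_k-x_{k-1})$, with $x_{-1}=x_0$. Lemma 3.1 iv) therefore gives $\|y_k-x_{k+1}\|_{x_{k+1}}\le P^C$. By Lemma 3.1 i),

$$F_k(y_k)-\min F_k\le P^Ce^{\rho_k}.$$

To minimize $F_k$, start at $y_k$ and guess a radius $r\ge\max(1,\rho_k)$. At the current point $x$, take the step $u$ that minimizes the upper model

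$$\langle\nabla F_k(x),u\rangle+\tfrac e2\,u^T\nabla^2F_k(x)u\qquad\text{subject to }|u|\le1,\ \ |x+u-y_k|\le r.$$

For $v=(x_{k+1}-x)/(2r)$, the model at $u=v/e^2$ is at most $e^{-2}(F_k(x+v)-F_k(x))$. By convexity, each step multiplies the gap by at most $1-1/(2e^2r)$. Hence $Cr(r+\log P)$ steps reach decrement $1/4$.

Try $r=1,2,4,\dots$ with these budgets and finish with Newton steps. This costs $C(\rho_k^2+\log^2P)$ evaluations. The remaining errors add at most $P^Ce^{-P}$ to (3.1).

The total cost is $C\gamma^{-1}\log^3P+C\gamma^2(1+|x_0-x_*|)^2$. Finally, try $\gamma=R^{-2/3}/2$ for $R=1,2,4,\dots$, with budget $CR^{2/3}\log^3P$, until the decrement of $F$ is at most $1/4$. □

We now turn to probability. Consider any sequence of problems with $\nu\to\infty$ and $\delta$ fixed. For random $a\ge0$ and deterministic $b$, write $a\prec b$ if

$$\|a\|_{L^p}\le\nu^{o(1)}b\qquad\text{for each fixed }p,$$

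uniformly in any time or interpolation parameter. This relation is preserved by products, finite sums and averages. It implies $a\le\nu^cb$, for any fixed $c>0$, with *overwhelming probability*, meaning probability $1-\mathcal O(\nu^{-C})$ for all $C$.

Our probability space is the product of $(\mathbb R^n,\pi)$ and a Gaussian space. Let $\partial_k$ denote the derivatives along the vectors $S(x)^{-1}e_i$ in the first factor and along an orthonormal Cameron–Martin basis in the second. For a random vector $u$, let $\partial u$ be the Jacobian with columns $\partial_ku$. The Brascamp–Lieb inequality $\operatorname{Var}_\pi\phi\le\mathbb E_\pi\langle\nabla\phi,H^{-1}\nabla\phi\rangle$ [3] and the Gaussian Poincaré inequality give

$$\operatorname{Var}\phi\le\mathbb E\sum_k(\partial_k\phi)^2 .$$

LEMMA 3.3 (Huang and Tropp [15]). *Let $F$ be a symmetric random matrix of size at most $n$, and put $\Gamma(F)=\sum_k(\partial_kF)^2$. For odd $q$,*

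$$\big\|\,\|F-\mathbb EF\|\,\big\|_{L^{2q}}\le2q\,n^{1/2q}\,\big\|\,\|\Gamma(F)\|^{1/2}\big\|_{L^{2q}}.$$

*In particular, $\|\Gamma(F)\|^{1/2}\prec b$ implies $\|F-\mathbb EF\|\prec b$.*

*Proof.* Let $A$ be the difference of two independent copies of $F$. Then $\mathbb EA^q=0$. The Poincaré inequality, applied to each entry, gives

$$\mathbb E\operatorname{tr}A^{2q}\le\mathbb E\sum_k\|\partial_k(A^q)\|_F^2\le q^2\,\mathbb E\operatorname{tr}\big(A^{2q-2}\Gamma(A)\big).$$

Now use the inequalities of Hölder and Jensen. □

Call $(\eta,\Theta)$ *admissible* if $\eta$ is a random vector with $\mathbb E\eta=0$ and $\|\partial\eta\|\prec1$, and $\Theta$ is a deterministic symmetric matrix with $\|\Theta\|\prec\mu$. Applying Lemma 3.3 to each coordinate gives

$$|A\eta|\prec\|A\|_F\qquad\text{for deterministic }A. \tag{3.2}$$

By Lemma 3.1 ii), the map $B\mapsto\mathbb E\Sigma(B\eta)$ has Frobenius Lipschitz constant $\prec\mu^2$. The equation

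$$B=\mathbb E\,\Sigma(B\eta)+\Theta \tag{3.3}$$

therefore has a unique symmetric solution $B=\mathbf B(\eta,\Theta)$, and $B\succeq I/2$. We associate with it $X=\Psi(B\eta)$ and $Z=BX-\eta$.

LEMMA 3.4. *For an admissible pair,*

$$\|S(X)-\mathbb ES(X)\|\prec\mu^2,\qquad\|S(X)-B\|\prec\mu,\qquad\|\partial X\|\prec1,\qquad\|\partial Z\|\prec\mu .$$

*Proof.* Start the contraction (3.3) at $S(0)$. Lemma 3.1 v) gives $\|B-S(0)\|_F\prec n^2$. Put $a=\|S(X)-B\|$. Comparing $\Sigma(B\eta)$ with $\Sigma(S(0)\eta)$ gives the crude bound $a\prec n^2$.

Since $S\succeq I$, we have $\|S(X)^{-1}B-I\|\le a$. Also $\partial_kX=S^{-1}(S^{-1}B)\partial_k\eta$. Lemma 3.1 iii) yields

$$\|\Gamma(S(X))\|^{1/2}\le C\mu^2\log(2n)\,(1+a)\,\|\partial\eta\|.$$

Consequently $a\prec b$ implies $\|S(X)-\mathbb ES(X)\|\prec\mu^2(1+b)$, and hence $a\prec\mu+\mu^2b$. Repeating this $J$ times proves the first two bounds. The other two follow from the formula for $\partial X$ and from $\partial Z=(BH^{-1}B-I)\partial\eta$. □

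The following lemma is the main stability estimate. It allows $r\gg1$, in which case the two metrics need not be comparable. It is essential that $Z$ is centered, because the mean of $Z$ does not obey such a bound.

LEMMA 3.5. *Let $(\eta_0,\Theta_0)$ and $(\eta_1,\Theta_1)$ be admissible, with $|\eta_1-\eta_0|\prec r$ and $\|\Theta_1-\Theta_0\|_F\prec\mu r$. Then the associated quantities satisfy*

$$\|B_1-B_0\|_F\prec\mu r,\qquad |(Z_1-\mathbb EZ_1)-(Z_0-\mathbb EZ_0)|\prec\mu r,$$

$$|X_1-X_0|\prec r,\qquad|B_1(X_1-X_0)|\prec r(1+r).$$

*Proof.* Interpolate the two pairs linearly in $\theta\in[0,1]$. The intermediate pairs are admissible, so Lemma 3.4 applies to each of them. By the implicit function theorem, $B$ is $C^1$ in $\theta$. Let a dot denote $d/d\theta$.

We have $S\dot X=S^{-1}\dot B\eta+S^{-1}B\dot\eta$. By (3.2), $|S\dot X|\prec\|\dot B\|_F+r$. Differentiating (3.3) gives

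$$\|\dot B\|_F\le\mu^2\,\mathbb E|S\dot X|+\|\dot\Theta\|_F .$$

Absorbing the term with $\|\dot B\|_F$ on the right, we get $\|\dot B\|_F\prec\mu r$ and $|S\dot X|\prec r$. Moreover, $|\dot X|\le|S\dot X|$ and $|B_1\dot X|\le(1+\|B_1-S\|)|S\dot X|$. Integration proves three of the bounds.

For the remaining one, write

$$\dot Z=\dot B\,\mathbb EX+\dot B(X-\mathbb EX)+BH^{-1}\dot B\eta+(BH^{-1}B-I)\dot\eta .$$

The first term is deterministic and disappears on centering. The second is $\prec\|\dot B\|_F$ by (3.2) applied to $X-\mathbb EX$. The third is $\prec\|\dot B\|_F$ because $\|BH^{-1}\|\prec1$. The fourth is $\prec\mu r$. □

Comparing any admissible pair with $(0,0)$ gives

$$|X|\prec\sqrt n,\qquad\|B-S(0)\|_F\prec\sqrt n. \tag{3.4}$$

## 4. Complexity and optimality analysis in high dimensions.

We first bound the error of Algorithm 1 when $\Psi$ is computed exactly. We then count evaluations and remove the restriction on $M$. The lower bound comes last.

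### 4.1. Accuracy of the sample.

We begin by showing that the true diffusion is admissible and nearly solves the recursion (2.2).

LEMMA 4.1. *Let $B$ be deterministic and symmetric, with $\|B-\mathbb E_\pi S\|\prec\mu$. Start (2.1) in stationarity at time $t_0$, independently of $W$, and run it for a time $\ell\le JT$. Put $\eta^*=\nabla U(Q)$, $Z^*=Q-\eta^*$ and $G=\nabla^2U(Q)$.*

*i) $\|G-I\|\prec\mu$, $\mathbb E\eta^*(t)=0$ and $\|\partial\eta^*(t)\|\prec1$.*

*ii) $|\dot\eta^*|\prec\sqrt n$, and $|\dot\eta^*(t)-\dot\eta^*(s)|+|\dot Z^*(t)-\dot Z^*(s)|\prec\sqrt{n|t-s|}$ for $|t-s|\le1$.*

*iii) For $t\ge t_0+T$,*

$$\Big|\eta^*(t)-\zeta(t)-\sum_i\omega_i\big(Z^*(t-ih)-Z^*(t)\big)\Big|\prec\beta .$$

*Proof.* Let $a(t)=\|S(B^{-1}Q(t))-B\|$. Apply Lemmas 3.1 iii) and 3.3 under $\pi$, using a moment of order at least $\log 2n$. This gives $\|a(t)\|_{L^q}\le q\mu\nu^{o(1)}$ uniformly in $q\ge1$. Since $\|G-I\|\le4a+4a^2$, the first claim follows. Integration by parts gives $\mathbb E\eta^*=0$.

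Put $\mathcal I=\int\|G-I\|\,dt$. The derivative $y$ of $Q$ in a unit direction of the probability space solves

$$\ddot y+2\dot y+y=(I-G)y+2\varphi,$$

where $\int|\varphi|^2\le1$, $|y(t_0)|\le1+a(t_0)$ and $|\dot y(t_0)|\le1$. Hence

$$|y(t)|\le C(1+a(t_0))+\int_{t_0}^t(t-s)\,\|G(s)-I\|\,|y(s)|\,ds .$$

Use $t-s\le e^{\gamma(t-s)}/\gamma$ and Gronwall's inequality, and then optimize $\gamma$. The result is

$$|y(t)|\le C(1+a(t_0))\exp\big(2\sqrt{\ell\mathcal I}\big).$$

The moment bound for $a$ gives $\|\sqrt{\ell\mathcal I}\|_{L^q}=o(1)q$ uniformly in $q$. Each fixed moment of the exponential is therefore bounded. Since $\partial\eta^*=G\,\partial Q$, this proves i). To justify the differentiation, multiply first by a cutoff function of $\mathcal I$ and then remove it. Indeed $\dot\eta^*=GV$, so the solution cannot explode while $\mathcal I$ is finite, and it is then $C^1$ in the data.

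For ii), $\dot\eta^*=GV$ gives

$$d\dot\eta^*=D^3U(Q)[V,V]\,dt+G\,dV.$$

By (1.2), $\sup_{|w|=1}\|D^3U(Q)[w]\|_F\prec1$. Hence both $\|D^3U\|_F$ and $|\sum_iD^3U[e_i,e_i]|$ are $\prec\sqrt n$. At each time $V$ is standard Gaussian and independent of $Q$. The moment bounds for Gaussian quadratic forms give $|D^3U[V,V]|\prec\sqrt n$. The Burkholder–Davis–Gundy inequality now bounds the increments of $\dot\eta^*$ and of $\dot Z^*=V-\dot\eta^*$.

For iii), note that $\mathbb EQ=\mathbb EZ^*$. The process $y=Q-\mathbb EQ-\zeta$ solves $\ddot y+2\dot y+y=Z^*-\mathbb EZ^*$. Variation of constants on $[t-T,t]$ gives

$$\Big|\eta^*(t)-\zeta(t)-\int_0^Tse^{-s}\big(Z^*(t-s)-Z^*(t)\big)\,ds\Big|\prec e^{-T}\sqrt n .$$

By ii), linear interpolation of $Z^*$ has error $\prec h^{3/2}\sqrt n\le\beta$. □

Next we show that the pilot runs solve (3.3) with a small offset, and that this offset changes little between levels. Conditionally on the pilot runs, define

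$$\Theta_j=B_j-\mathbb E\,\Sigma(B_j\eta^j(0)).$$

LEMMA 4.2. *With overwhelming probability over the pilot runs, the pairs $(\eta^j(t),\Theta_j)$ are admissible, $\|\Theta_j\|\le6^{jJ}\mu$, and*

$$\|\Theta_j-\Theta_{j-1}\|_F\le5\,\big\|\mathbf B(\eta^j(0),\Theta_{j-1})-B_{j-1}\big\|_F . \tag{4.1}$$

*Proof.* We use induction on $j$, starting from $\Theta_0=0$. By (2.2) and Lemma 3.4, $\|\partial\eta^j(t)\|\prec1$.

During Step 2 we track an offset $\Theta$ with $\|\Theta\|\le\lambda$, initially $\Theta_{j-1}$. Put $B^\circ=\mathbf B(\eta^j(0),\Theta)$ and $m=\|B-B^\circ\|_F$. For the fresh draw $\eta$, write

$$E_1=\Sigma(B^\circ\eta)-B^\circ,\qquad E_2=\Sigma(B\eta)-\Sigma(B^\circ\eta).$$

By Lemma 3.4 and (3.2), with overwhelming probability $\|E_1\|\le\mu+\lambda\le2\lambda$ and $\|E_2\|_F\le\mu m/2$.

Thus $B^\circ+E_2$ lies in the convex set onto which $B$ is projected. Let $B_+$ be the projection and put $E_3=B_+-B^\circ-E_2$. The set has operator-norm diameter $4\lambda$, and projection is nonexpansive in the Frobenius norm. Hence

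$$\|E_3\|\le4\lambda,\qquad\|E_3\|_F\le2m .$$

Take $\Theta_+=\Theta+E_3$, which has norm at most $5\lambda$. By (3.3),

$$B_+^\circ-B^\circ=E_3+E_4,\qquad\|E_4\|_F\le\frac\mu8\|B_+^\circ-B^\circ\|_F\le\frac{\mu m}2 .$$

Therefore $m_+=\|E_2-E_4\|_F\le\mu m$.

The initial value $m_0$ is the norm on the right of (4.1), and $m_0\prec\sqrt n$ by (3.4). After $J$ updates, $\|\Theta_j-\Theta\|_F\le2\mu^Jm_0\le\mu$. Since the last update enlarges the offset bound by a factor $5$ and $\lambda$ by a factor $6$, the bound on $\|\Theta_j\|$ follows. The total change of the offset is at most $2m_0/(1-\mu)+2\mu^Jm_0\le5m_0$. □

Condition from now on on pilot runs that satisfy Lemma 4.2. Put $B^*=\mathbb E_\pi S+\Theta_J$. Run (2.1) with this metric on $[-JT,0]$, using the noise that drives $\zeta$. By Lemma 4.1, $(\eta^*(t),\Theta_J)$ is admissible. Its metric is $B^*$, and its position $X^*(t)$ has law $\pi$.

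We claim that, with $r_i=\mu^i\sqrt n+\beta$,

$$|\eta^j(t)-\eta^*(t)|\prec r_i\qquad\text{for }i\le j\le J,\quad-(J-j)T\le t\le0. \tag{4.2}$$

The case $i=0$ follows from (3.2). Assume (4.2) for some $i<J$. Then $|\eta^{j+1}(0)-\eta^j(0)|\prec r_i$ for $i\le j<J$. Lemma 3.5 and (4.1) give $\|\Theta_j-\Theta_J\|_F\prec\mu r_i$ for these $j$. A second application of Lemma 3.5 gives

$$\big|(Z^j(t)-\mathbb EZ^j)-(Z^*(t)-\mathbb EZ^*)\big|\prec\mu r_i .$$

The means do not depend on $t$, so they cancel in (2.2) and in Lemma 4.1 iii). Subtracting these two relations gives $|\eta^{j+1}(t)-\eta^*(t)|\prec\mu r_i+\beta$ on the next window. This proves (4.2) for $i+1$.

Since $r_J\le2\beta\le2$, Lemma 3.5 now yields

$$\|B_J-\mathbb E_\pi S\|\prec\mu,\qquad|p|\prec\beta,\quad\text{where }p=B_J\big(X^J(0)-X^*(0)\big). \tag{4.3}$$

It remains to pass to total variation. Let $(Q,V)$ solve (2.1) on $[0,1]$ with metric $B_J$, noise $W'$ and initial value $(B_JX^*(0),v(0))$. This process is stationary. Set

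$$\tilde q(t)=Q(t)+(1-t^2)p,\qquad\tilde v(t)=V(t)-2tp .$$

This pair starts at $(q(0),v(0))$, and $B_J^{-1}\tilde q(1)\sim\pi$. It solves (2.3) with the additional drift

$$u_t=\mathcal E_t(\tilde q)-\nabla U(Q(t))-2(1+2t)p .$$

By Lemma 4.1 ii), $|\mathcal E_t(Q)-\nabla U(Q(t))|$ is $\prec h^{3/2}\sqrt n$ for $t\ge h$ and $\prec h\sqrt n$ for $t<h$. On the event $|p|\le1$, Lemmas 3.1 i) and 4.1 i) give $|\mathcal E_t(\tilde q)-\mathcal E_t(Q)|\prec\beta$. Thus

$$\mathbb E\Big[1_{\{|p|\le1\}}\int_0^1|u_t|^2\,dt\Big]\le\nu^{o(1)}\beta^2 .$$

Given the initial data, Girsanov's theorem bounds the relative entropy of the law of $\tilde q$ with respect to that of $q$ by $\frac18\mathbb E\int_0^1|u_t|^2dt$. We also have $\mathbb P(|p|>1)\le\nu^{o(1)}\beta$. By Pinsker's inequality, the output of Algorithm 1 is within $\nu^{o(1)}\beta$ of $\pi$ in total variation.

### 4.2. Number of evaluations.

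Solving for every $X^j(t)$ from the mode would cost about $n^{1/3}/h$ evaluations. To do better we need time regularity of the iterates. The proof of Lemma 4.1 ii) does not apply, because their positions and velocities are not independent.

LEMMA 4.3. *For $j\le J$ and $0<s\le1$,*

$$\Big\|X^j(t)-\tfrac12\big(X^j(t-s)+X^j(t+s)\big)\Big\|_{L^2}\le\nu^{o(1)}s^{3/2}\sqrt n .$$

*Proof.* The processes in (2.2) and their time derivatives, at a given time, are $C^1$ functions of polynomial growth in finitely many Gaussian vectors $\xi_a$. Each $\xi_a$ is a value of $\zeta$ or $\dot\zeta$. For such a function $F$, let $D_aF$ be its Jacobian in $\xi_a$, and put

$$[F]=\sum_a\|D_aF\|,\qquad[F]_F=\sum_a\|D_aF\|_F .$$

Let $\xi'$ be the same family shifted in time by $s$. The covariance function of $(\zeta,\dot\zeta)$ is Lipschitz. Hence $\operatorname{Cov}(\xi_a,\xi'_b)-\operatorname{Cov}(\xi_a,\xi_b)=c_{ab}I$ with $|c_{ab}|\le Cs$.

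Interpolate linearly between the covariances of $(\xi,\xi)$ and $(\xi,\xi')$, and call the resulting Gaussian pair $(\xi,\xi^\theta)$. Its marginals do not depend on $\theta$. Gaussian integration by parts gives

$$\frac d{d\theta}\,\mathbb E\langle F(\xi),F(\xi^\theta)\rangle=\sum_{a,b}c_{ab}\,\mathbb E\langle D_aF(\xi),D_bF(\xi^\theta)\rangle_F .$$

Therefore

$$\mathbb E|F(\xi)-F(\xi')|^2\le Cs\,\mathbb E[F]_F^2. \tag{4.4}$$

We show by induction that $[\eta^j]\prec1$, $|\dot\eta^j|\prec\sqrt n$ and $[\dot\eta^j]_F\prec\sqrt n$. Drop the index $j$, and put $Y=BX$ and $K=BH(X)^{-1}B$. Then $\dot Y=K\dot\eta$ and $\|K\|\prec1$.

As a function of $\eta$, $K$ is the Hessian of $f^*(B\eta)$, where $f^*$ is the convex conjugate. Hence $DK[u]u'=DK[u']u$. By (1.2), $\|DK[u]\|_F\le\|S^{-1}B\|^3|u|$. It follows that

$$D_a\dot Y=K\,D_a\dot\eta+DK[\dot\eta]\,D_a\eta,\qquad[\dot Y]_F\le\|K\|\,[\dot\eta]_F+\|S^{-1}B\|^3\,|\dot\eta|\,[\eta]\prec\sqrt n .$$

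Thus $Y$ and $Z=Y-\eta$ satisfy the three bounds. By (2.2), so does $\eta^{j+1}$.

Finally, apply (4.4) to $\dot Y$, integrate in time, and use $\|B^{-1}\|\le2$. □

A draw in Algorithm 1 requires at most $J$ of the processes $X^j$, each on the grid $h\mathbb Z$ in a window of integer length at most $JT$. We compute them in increasing order of $j$.

At integer times, we start the solver of Lemma 3.2 from the origin. By (3.4), each solve costs $\nu^{o(1)}n^{1/3}$. We then fill in midpoints for $s=\frac12,\frac14,\dots,h$, starting each solve from the average of its two neighbors. There are at most $JT/s$ new points at scale $s$. By Lemma 4.3, their total expected cost is

$$\nu^{o(1)}s^{-1}\big(1+s^{3/2}\sqrt n\big)^{2/3}\le\nu^{o(1)}\big(s^{-1}+n^{1/3}\big).$$

Each pilot update needs one more solve. In the notation of Lemma 4.2, its distance from the origin is at most $|\Psi(B^\circ\eta)|+|(B-B^\circ)\eta|\prec\sqrt n$. There are $J^2+1$ draws, and the last stage uses $1/h$ gradients. The expected total is $\nu^{1/3+\delta+o(1)}$.

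We must also choose $P$ in Lemma 3.2 and account for inexact solves. By (3.4) and Lemma 3.1 v), with overwhelming probability all the quantities

$$|\eta|,\qquad|S(0)X|,\qquad\|S(X)-S(0)\|_F,\qquad\|B-S(0)\|_F$$

that occur before the last stage are bounded by a fixed power of $\nu$. For the problem with solution $\Psi(g)$, the gap at $\Psi(g')$ is at most $\langle g'-g,\Psi(g')-\Psi(g)\rangle$. By convexity, all initial gaps are therefore at most $P=\nu^C$.

On the same event, measure errors by $|\Delta\eta|$, $|S(0)\Delta X|$ and $\|\Delta B\|_F$. Each operation is then $\nu^{\mathcal O(1)}$-Lipschitz near its exact input. The operations are composed to a depth bounded in terms of $J$. The solver errors thus stay below $\nu^{\mathcal O(1)}e^{-P}$, and (4.3) persists on this event.

Finally, we stop any run that exceeds $\nu^2$ evaluations. The exceptional events then contribute negligibly to the expected cost. By Markov's inequality, stopping adds at most $1/\nu$ to the error. Since the sequence of problems was arbitrary, we have proved the following.

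PROPOSITION 4.4. *For each $\delta\in(0,1/20)$ there is $\nu_0$ with the following property. If $\nu\ge\max(\nu_0,n)$ and $f\in\mathcal F_n(\nu^{-2\delta})$, then Algorithm 1 has total variation error at most $\sqrt{n/\nu}$ and expected cost at most $\nu^{1/3+2\delta}$.*

### 4.3. Targets with arbitrary $M$.

We use the proximal sampler of Lee, Shen and Tian [18], with $\tau=\mu^4/(1+M)^2$.

---

**Algorithm 2** Proximal fSN

Set $x=0$.

**for** $k=\lceil4\tau^{-1}\log\nu\rceil+1$ steps **do**

1. Draw $y\sim\mathcal N(x,\tau I)$. Stop if $|y|^2>\nu$.
2. Find the minimizer of $f_y(u)=f(\sqrt\tau u)+\frac12|u-y/\sqrt\tau|^2$ by Lemma 3.2.
3. Draw $u$ from the density proportional to $e^{-f_y}$ by Algorithm 1, and set $x=\sqrt\tau u$.

**end for**

Return $x$.

---

The Hessian of $f_y$ is $H_y=I+\tau H$. Since $H_y\succeq\tau H$,

$$\|H_y^{-1/2}DH_y[w]\|_F\le\tau M\,|H^{1/2}w|\le\sqrt\tau M\,|H_y^{1/2}w| .$$

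Thus a translate of $f_y$ belongs to $\mathcal F_n(\mu^2)$. Its minimizer enters Algorithm 1 only as the value $\Psi(0)$, so the error of Step 2 is covered by Section 4.2.

Choose $\nu$ by

$$\nu^{1-10\delta}=C_\delta(1+M)^4n/\varepsilon^2,$$

with $C_\delta$ large. Then $1/\tau\le\nu$ and $k\le(1+M)^2\nu^{5\delta}$.

For a $1$-strongly log-concave target, each exact proximal step contracts the Wasserstein distance $W_2$ to $\pi$ by the factor $(1+\tau)^{-1}$ [8, 18]. The initial distance is at most $\sqrt n$. Adding $\mathcal N(0,\tau I)$ noise turns a distance $W_2$ into total variation at most $W_2/\sqrt\tau$. The exact chain therefore ends within $\sqrt{n/\nu}$ of $\pi$. It also has $\mathbb E|y|^2\le5n$ at every step, so it stops early with probability at most $5kn/\nu$.

Coupling the two chains step by step and using Proposition 4.4 bounds the total error by $7k\sqrt{n/\nu}\le\varepsilon$.

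Step 2 starts at $u=0$, with gap at most $\nu/\tau$ and distance at most $\sqrt{\nu/\tau}$. The total expected cost is at most

$$k\big(\nu^{1/3+2\delta}+C(\nu/\tau)^{1/3}\log^3\nu\big)\le2(1+M)^{8/3}\nu^{1/3+7\delta}.$$

Taking $\delta$ small gives our first main result.

THEOREM 4.5. *For every $\kappa>0$ there is $C_\kappa$ such that the following holds for all $n\ge1$, $M\ge0$, $\varepsilon\in(0,1/2]$ and $f\in\mathcal F_n(M)$. Algorithm 2, with parameters depending only on $(n,M,\varepsilon,\kappa)$, returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. Its expected number of evaluations is at most*

$$C_\kappa(1+M)^5\,(n/\varepsilon^2)^{1/3+\kappa}.$$

### 4.4. A matching lower bound for the transient phase.

We use a chain of hidden directions, as in lower bounds for convex optimization [5, 21, 27]. Hidden chains also appear in the sampling lower bounds [12, 29]. Here the minimizer is known, so the chain must be slack at the mode. We pull it taut with a skewed product measure, whose mean lies at distance of order $\sqrt n$ from its mode.

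One elementary bound is needed. Suppose that $\alpha_j\ge0$, $\sum_j\alpha_jc_jc_j^T\preceq AH$, $|t_j|\le a\alpha_j$ and $|c_j|\le b$. Then

$$\Big\|H^{-1/2}\sum_jt_j\langle c_j,w\rangle c_jc_j^T\Big\|_F\le Aab\,\|w\|_x. \tag{4.5}$$

To see this, factor out the matrix with columns $\sqrt{\alpha_j}H^{-1/2}c_j$, whose norm is at most $\sqrt A$. The other factor has squared Frobenius norm at most $a^2b^2\sum_j\alpha_j\langle c_j,w\rangle^2$.

*The hard targets.* Fix $a\in(0,1]$ and let $n$ be large. Write $x=(z,y)$ with $z\in\mathbb R^d$ and $d=\lfloor n/2\rfloor$. Let $\bar z$ be the average of the coordinates of $z$. Put

$$v(t)=\frac{t^2}2+\frac{e^{-at}+at-1}{a^2}.$$

Since $v(t)<v(-t)$ for $t>0$, the density proportional to $e^{-v}$ has a mean $m>0$. For a small $c_0>0$ chosen below, set

$$p=\lceil300\log n\rceil,\qquad L=\frac{p^2\sqrt n}{a},\qquad\Delta=\log^3n,\qquad N=\Big\lfloor\frac{c_0n^{1/3}}{\log^2n}\Big\rfloor,$$

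$$q(y)=1+\frac{|y|^2}{2L^2},\qquad\Lambda(y)=\frac{L^2}{p}\,q(y)^p .$$

Choose a smooth convex $\psi$ that vanishes on $(-\infty,\Delta]$. We require $\log(1+\psi'')$ to increase from $0$ to $3\log n$ on $[\Delta,2\Delta]$, with slope at most $a$, and to be constant afterwards. Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

For orthonormal vectors $\theta_1,\dots,\theta_N$, put $u_j=\langle\theta_j,y\rangle$ and $u_0=8N\Delta\bar z/m$. Define

$$f(z,y)=\sum_{i=1}^dv(z_i)+\Lambda(y)+\psi(u_0-u_1)+\chi\Big(\frac{|y|}L\Big)\sum_{j=2}^N\psi(u_{j-1}-u_j). \tag{4.6}$$

We call the terms containing $\psi$ the *links*.

*The targets belong to $\mathcal F_n(Ca)$.* Clearly $\nabla f(0)=0$. Direct differentiation gives

$$v''\ge1,\qquad|v'''|\le av'',\qquad\nabla^2\Lambda\succeq q^{p-1}I,\qquad\|D\nabla^2\Lambda[w]\|_F\le\frac{Cp^2\sqrt n}{L}\,q^{p-1}|w| .$$

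On $|y|\le L$, all terms of (4.6) have positive semidefinite Hessians. Thus $H\succeq I$, and the first two terms contribute at most $Ca\|w\|_x$ to (1.2).

The vectors $\nabla u_j$ are orthogonal and have length at most one. Hence $c_j=\nabla(u_{j-1}-u_j)$ satisfies $|c_j|\le\sqrt2$ and $\sum_jc_jc_j^T\preceq4I$. Apply (4.5) with $\alpha_j=1+\psi''(u_{j-1}-u_j)$ and $A=4$. The links also contribute at most $Ca\|w\|_x$.

On $|y|\ge L$ we have $q^{p-1}\ge n^{100}$. The last term of (4.6) depends only on $y$, and its second and third derivatives have Frobenius norm at most $n^{10}$. It reduces the lower bound $q^{p-1}I$ by at most a factor two, and it contributes $o(1)\|w\|_x$ to (1.2). The other terms are bounded as before.

*The chain is taut under $\pi$.* Let $\pi_0$ be the target without the links. By Cramér's bound, $\pi_0(\bar z\notin[m/2,2m])\le e^{-c_1n}$ for some $c_1\in(0,1]$ depending only on $a$. Under $\pi_0$, $y$ is independent of $z$, symmetric and $1$-strongly log-concave. Gaussian concentration gives $\pi_0(|y|>L)\le e^{-n}$. It also shows that

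$$E=\{|y|\le2\sqrt n,\ \ |u_j|\le\Delta/2\text{ for }1\le j\le N\}$$

has probability at least $1/2$.

Put $b=16N\Delta\sum_j\theta_j$. Then $|b|^2=256N^3\Delta^2\le256c_0^3n$. Choose $c_0$ so that $|b|^2\le c_1n/2$.

On $|y|\le3\sqrt n$ we have $\nabla^2\Lambda\preceq2I$. Hence $\Lambda(y+b)+\Lambda(y-b)\le2\Lambda(y)+2|b|^2$ on $E$. Symmetry and the arithmetic–geometric mean inequality give

$$\pi_0(E+b)\ge e^{-|b|^2}\pi_0(E).$$

All links vanish when $y\in E+b$ and $\bar z\le2m$. This bounds the normalizing constant from below, and so

$$\frac{d\pi}{d\pi_0}\le4e^{c_1n/2}\exp(-\text{sum of the links}).$$

Also $\psi(3\Delta)\ge n^3$. With $\pi$-probability $1-o(1)$, therefore, $\bar z\ge m/2$, $|y|\le L$, and $u_{j-1}-u_j\le3\Delta$ for all $j$. On this event $u_N\ge4N\Delta-3N\Delta$. Thus

$$\pi\big(|y|\le L,\ u_N\ge\Delta\big)=1-o(1). \tag{4.7}$$

*An algorithm cannot find this set quickly.* Fix $\theta_1$, and choose $\theta_2,\dots,\theta_N$ as a uniformly random orthonormal family perpendicular to it. Consider an algorithm that evaluates at $x_2,\dots,x_{N-1}$ and outputs $x_N$.

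In an auxiliary run, answer the query $x_t$ using only the links $j\le t$. Then $x_t$ depends only on $\theta_1,\dots,\theta_{t-1}$ and on the random choices of the algorithm. Given these, each $\theta_j$ with $j\ge t$ is uniform on a sphere of dimension at least $n/3$. Hence

$$\mathbb P\big(|y_t|\le2L,\ |\langle\theta_j,y_t\rangle|\ge\Delta/2\big)\le2e^{-cn\Delta^2/L^2}\le2e^{-c'a^2\log^2n}.$$

With probability $1-o(1)$, none of these events occurs. The omitted links then vanish in a neighborhood of every query, so the auxiliary and true runs coincide. Moreover, the output lies outside the set in (4.7).

An algorithm with expected cost at most $(N-2)/4$ stops within $N-2$ evaluations with probability at least $3/4$. Averaging over the directions shows that its error is at least $3/4-o(1)$ on some target. Choosing $a$ with $Ca\le M$ gives our second main result.

THEOREM 4.6. *For every $M>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that a randomized adaptive algorithm has total variation error at most $1/2$ on every $f\in\mathcal F_n(M)$. Then it uses at least $c\,n^{1/3}/\log^2n$ evaluations in expectation on some infinitely differentiable $f\in\mathcal F_n(M)$. This remains true if an evaluation returns the derivatives of all orders.*

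REMARK 4.7. *For fixed $M>0$ and $\varepsilon\in(0,1/2]$, Theorems 4.5 and 4.6 show that the optimal worst-case cost is $n^{1/3+o(1)}$. The lower bound concerns the first sample, given the mode. It says nothing about the cost of further samples after burn-in.*

## 5. Examples.

Consider a Gaussian prior with covariance $\mathcal C$ and a negative log likelihood

$$\Phi(x)=\sum_i\phi_i(\langle w_i,x\rangle),\qquad|\phi_i'''|\le\phi_i'' .$$

After whitening the prior, $H=I+\sum_i\phi_i''c_ic_i^T$ with $c_i=\mathcal C^{1/2}w_i$. By (4.5) with $A=a=1$, condition (1.2) holds with

$$M=\max_i\,(w_i^T\mathcal Cw_i)^{1/2}. \tag{5.1}$$

This constant does not involve the number of terms or their weights. In each example below, Theorem 4.5 applies once the mode is known. Theorem 4.6 concerns the whole class and is not claimed for these particular models.

### 5.1. Bayesian logistic regression.

Here $\phi_i(t)=\log(1+e^t)-y_it$, which satisfies $|\phi_i'''|\le\phi_i''$. Suppose that the prior variances of the linear predictors are bounded. Then $n^{1/3+o(1)}$ evaluations suffice at fixed accuracy, for every design, every set of labels and every sample size. For a very diffuse prior, $M$ is large and the bound is correspondingly weaker.

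### 5.2. Log-Gaussian Cox point process.

Here $w_i=e_i$ and $\phi_i(t)=m_ie^t-y_it$ with $m_i>0$. By (5.1), $M$ is the largest pointwise prior standard deviation of the latent field. For the covariance used in [4], $M\le\sqrt{1.91}$ on every grid. The bound is uniform in the counts $y_i$ and the exposures $m_i$, although the Hessian is unbounded.

## 6. Conclusions.

The exponent $1/3$ was proposed in [4] for a Hessian-based chain on product targets at stationarity. We have shown that it is the optimal exponent over all algorithms for sampling from the mode under (1.2), at fixed $M>0$ and fixed accuracy. No product structure or bound on the condition number is needed. The algorithm uses no third derivatives, and its transient phase is cheaper than the $n^{1/2}$ steps suggested by the scaling limits in [4, 11].

Several questions remain. The algorithm has a controlled bias rather than an exactly invariant law, and we do not claim that its dependence on $M$ or $\varepsilon$ is optimal. Its constants grow quickly as $\kappa\to0$, and we have not tested it numerically. Finally, (1.2) requires a log-concave likelihood, so general nonlinear inverse problems, such as the thermal fin of [4], are not covered.
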